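# Polylogarithmic Global Optimality Bounds for Real Orthogonal Joint Diagonalisation

Claude

*Autonomous unpublished manuscript*

Abstract— **Many algorithms for Independent Component Analysis minimise the squared off-diagonal norm of $R$ real symmetric $n\times n$ matrices over the orthogonal group. The spectral lower bound of Colombo, Thunberg and Goncalves gives an optimality gap for this problem, but it can vanish when the minimum is positive. We strengthen it to a semidefinite bound of polynomial size. For every real input, the new bound is within a factor $O(\log^7(2+\min\{R,\log n\}))$ of the global minimum. The factor is therefore both polylogarithmic in $R$, uniformly in $n$, and polynomial in $\log\log n$, uniformly in $R$. A randomised polynomial-time rounding attains it in expectation, up to an arbitrarily small additive error. Finally, an example with four complex Hermitian matrices, where the relaxation loses a factor $\Omega(\log n)$, shows that the restriction to real matrices is necessary.**

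## I. INTRODUCTION

In Independent Component Analysis (ICA), the mixing matrix of a whitened signal can be estimated by jointly diagonalising slices of a cumulant tensor [Cardoso, 1999]. The resulting non-convex problem is usually treated with Jacobi rotations [Bunse-Gerstner et al., 1993] [Cardoso and Souloumiac, 1996] or other local methods [Li et al., 2022]. To assess their output, [Colombo et al., 2016] bound the global minimum from below by a spectral relaxation. Their bound is accurate in simulations with many matrices. However, it is zero whenever the number of matrices $R$ is at most the dimension $n$. Other work compares the minimum with the norm of a commutator [Glashoff and Bronstein, 2013] [Bansil and Kachkovskiy, 2026]. To our knowledge, the published multiplicative guarantees for arbitrary inputs lose a power of $n$. For example, Theorem 8 of [He and Kressner, 2024] shows that diagonalising a random linear combination is within a factor $O(n^7R^2)$ of optimal with constant probability.

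This paper asks how tight an efficiently computable lower bound can be. We give a semidefinite bound that dominates the spectral one. For real symmetric inputs it loses at most a factor $O(\log^7(2+\min\{R,\log n\}))$, with no assumption on the noise or the joint eigenvalues. For complex inputs the same relaxation can lose $\Omega(\log n)$, so the proof must use the real structure. A related distinction is known for Wannier functions [Marzari and Vanderbilt, 1997], whose spread diverges in periodic systems with non-zero Chern number [Monaco et al., 2018].

Several ingredients come from elsewhere. The relaxation is a symmetric extension in the sense of [Doherty et al., 2004], and its first rounding step adapts the second-moment argument of [Kesten and Stigum, 1966]. We also use random partitions [Bartal, 1996], spectral sparsification [Cohen et al., 2016], Cauchy averaging of resolvents [Lloyd, 1969] and sequential determinantal sampling [Hough et al., 2006]. The last is a randomised relative of the localisation method of [Damle et al., 2015].

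Section II recalls the problem and Section III defines the relaxation. The main results are stated in Section IV and proved in Section V. Section VI contains the complex example.

## II. ICA and Joint Diagonalisation

In the whitened model $x=U_0s$, the cumulant slices of $x$ are diagonalised by the orthogonal matrix $U_0$. Their empirical versions $M_1,\dots,M_R$ need not commute, and $U_0$ is estimated by solving

$$\mathcal L_{\rm opt}=\min_{U^TU=1}\mathcal L(U),\qquad \mathcal L(U)=\sum_{r=1}^R\|\mathrm{off}(U^TM_rU)\|^2. \tag{1}$$

Here off deletes the diagonal and $\|\cdot\|$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. Until Section VI, the $M_r$ are arbitrary real symmetric matrices and $n\ge2$.

We write $\|\cdot\|_{\rm op}$ for the operator norm, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. An isometry is a matrix with orthonormal columns. All projections are orthogonal.

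## III. Semidefinite Relaxation and Optimality Gap

### A. Semidefinite Relaxation

Let $\Theta$ be a symmetric matrix on $(\mathbf R^n)^{\otimes3}$ that commutes with the permutations of the three factors. Write $\Theta(A,B,C)=\mathrm{Tr}\,\Theta(A\otimes B\otimes C)$. Define a self-adjoint operator $\Phi$ on symmetric $n\times n$ matrices by $\langle A,\Phi B\rangle=\Theta(A,B,1)$. Let $\mathcal L_{\rm sdp}$ be the value of

$$\begin{aligned}\text{minimize}\quad&\mathrm{val}(\Theta)=\sum_r\langle M_r,(1-\Phi)M_r\rangle\\ \text{s.t.}\quad&\Theta\succeq0,\quad\Theta(A,1,1)=\mathrm{Tr}A\ \text{ for all }A,\quad\Phi\succeq0,\quad\mathrm{Tr}\,\Phi\le n.\end{aligned}\tag{2}$$

This is a semidefinite program of size polynomial in $n$. Testing $\Theta$ against $(A\otimes1-1\otimes A)^2\otimes1$ shows that $\Phi\preceq1$.

### B. Optimality Gap

If $U$ is orthogonal with columns $u_i$, then $\sum_i(u_iu_i^T)^{\otimes3}$ is feasible and has value $\mathcal L(U)$. The bound $\mathcal L_{\rm spec}$ of [Colombo et al., 2016] is the sum of all but the $n$ largest eigenvalues of $\sum_r\mathrm{vec}(M_r)\mathrm{vec}(M_r)^T$. Since $0\preceq\Phi\preceq1$ and $\mathrm{Tr}\,\Phi\le n$, Ky Fan's principle gives

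$$\mathcal L_{\rm spec}\le\mathcal L_{\rm sdp}\le\mathcal L_{\rm opt}.\tag{3}$$

For any computed solution $U_*$, the difference $\mathcal L(U_*)-\mathcal L_{\rm sdp}$ is thus a valid optimality gap, and it never exceeds the spectral one.

## IV. Tightness Bounds

**Theorem 1.** *Let $M_1,\dots,M_R$ be real symmetric $n\times n$ matrices and let $\kappa=\log(2+\min\{R,\log n\})$. Then*

$$\mathcal L_{\rm sdp}\le\mathcal L_{\rm opt}\lesssim\kappa^7\mathcal L_{\rm sdp}.$$

*Given a feasible $\Theta$ and $0<\eta<1/2$, a randomised algorithm finds an orthogonal $U$ with*

$$\mathbb E\,\mathcal L(U)\lesssim\kappa^7\Big(\mathrm{val}(\Theta)+\eta\sum_r\|M_r\|^2\Big)$$

*in a number of operations polynomial in $n$, $R$ and $\log(1/\eta)$.*

Operations are counted in real arithmetic, with elementary functions, uniform sampling and symmetric eigendecompositions allowed.

The theorem rests on a localisation result. Call the row and column indices of a matrix *sites*, and give each site $x$ a *label* $\xi_x\in\mathbf R^R$. Labels may repeat. Put $d_{xy}=\|\xi_x-\xi_y\|$, and define the *energy* of a matrix $T$ by

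$$|T|^2=\sum_{x,y}|T_{xy}|^2d_{xy}^2 .$$

**Theorem 2.** *Let $P$ be a real projection of rank $n$ on $N$ labelled sites. For every $\delta>0$ there is a random real isometry $W$ with $WW^T=P$, whose columns carry labels taken from those of the sites, such that*

$$\mathbb E|W|^2\lesssim\log^7(2+\min\{R,\log N\})\,(|P|^2+n\delta^2).$$

*It can be sampled in a number of operations polynomial in $N$, $R$ and $\log(2+\max d_{xy}/\delta)$.*

In the language of [Marzari and Vanderbilt, 1997], $|P|^2/2$ is the gauge-invariant spread, and $|W|^2$ bounds the total spread of the basis $W$.

*Sketch of the proof*

(i) *Tight frame*: a solution of (2) is turned into an overcomplete frame, losing a factor 4. This reduces Theorem 1 to Theorem 2.

(ii) *Bases in a cluster*: on a set of bounded diameter, a projection has a basis whose energy exceeds its own by the logarithm of a ratio of scales.

(iii) *Random thresholding*: cutting $P$ into clusters gives a matrix that is not a projection. For real matrices it can be repaired at a cost governed by the deleted entries.

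(iv) *One scale*: these two steps halve the energy carried by short distances, up to controlled errors.

(v) *Summation*: each entry of $P$ contributes significantly at only a bounded number of scales.

## V. Proof of Theorems 1 and 2

### A. From the Relaxation to a Tight Frame

A *resolution* is a finite family of non-zero matrices $E_x\succeq0$ with sum $1$. It defines an operator $\Psi\succeq0$ by $\Psi M=\sum_x\langle E_x,M\rangle E_x/\mathrm{Tr}E_x$.

**Lemma 1.** *Given a feasible $\Theta$, one can compute, in $\mathrm{poly}(n,\log(1/\eta))$ operations, a resolution with at most $n^4$ elements such that $1-\Psi\preceq4(1-\Phi)+\eta$.*

*Proof.* Let $B_1,\dots,B_p$ be an orthonormal basis of the symmetric matrices. Start from the resolution $(1\pm B_j)/2p$. Its elements have trace at most $n/p$, so $\Psi\succeq\psi_0:=1/(2np)$.

Given a resolution, define another by $\langle A,E_{xy}\rangle=\Theta(A,E_x,E_y)$, discarding zero elements. Call its operator $\Psi'$. For a symmetric $Y$, put $f_x=\langle E_x,Y\rangle/\mathrm{Tr}E_x$ and $f_{xy}=(f_x+f_y)/2$. Completing squares gives

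$$\begin{aligned}\langle M,\Psi'M\rangle&\ge\sum_{x,y}\big(2f_{xy}\langle E_{xy},M\rangle-f_{xy}^2\mathrm{Tr}E_{xy}\big)\\&=2\langle\Phi M,\Psi Y\rangle-\tfrac12\langle Y,\Psi Y\rangle-\tfrac12\langle\Psi Y,\Phi\Psi Y\rangle .\end{aligned}$$

Use $\Phi\preceq1$ in the last term and take $Y=2(1+\Psi)^{-1}\Phi M$. This yields

$$\Psi'\succeq2\,\Phi\,\Psi(1+\Psi)^{-1}\Phi.$$

The function $t/(1+t)$ is operator monotone. Hence after $j$ steps $\Psi\succeq\psi_j(\Phi)$, where $\psi_{j+1}(\lambda)=2\lambda^2\psi_j(\lambda)/(1+\psi_j(\lambda))$.

This recursion is affine in $1/\psi_j$. For $3/4\le\lambda\le1$ it gives

$$1/\psi_j\le(2\lambda^2-1)^{-1}+(8/9)^j/\psi_0 .$$

After $O(\log(n/\eta))$ steps, $1-\psi_j\le2(1-\lambda^2)+\eta\le4(1-\lambda)+\eta$. For $\lambda<3/4$ the bound $1-\psi_j\le4(1-\lambda)$ is trivial.

It remains to control the size. If the elements are multiplied by non-negative weights, $\Psi$ depends linearly on the weights. After each step, Carathéodory's elimination therefore leaves at most $p^2\le n^4$ elements and preserves $\Psi$. It also preserves their sum, which equals $\Psi1$. ∎

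*Theorem 2 implies Theorem 1.* Split each element $E$ into at most $n$ terms $v_xv_x^T$, each labelled by $(\langle E,M_r\rangle/\mathrm{Tr}E)_{r\le R}$. The matrix $V$ with rows $v_x^T$ is an isometry with $N\le n^5$ rows. Let $X_r$ be the diagonal matrix of the $r$-th label coordinates, and put $\mu=\sum_r\|M_r\|^2$, which we may assume positive. Then

$$\mathcal F:=\sum_r\|X_rV-VM_r\|^2=\sum_r\langle M_r,(1-\Psi)M_r\rangle\le4\,\mathrm{val}(\Theta)+\eta\mu .$$

For $P=VV^T$ we have $|P|^2=2\sum_r\|(1-P)X_rV\|^2\le2\mathcal F$. All labels have norm at most $\sqrt\mu$.

Apply Theorem 2 with $\delta^2=\eta\mu/n$ and write $W=VU$, with $U$ orthogonal. If the diagonal matrices $D_r$ hold the column labels, then

$$\mathcal L(U)\le\sum_r\|VM_rU-WD_r\|^2\le2\mathcal F+2|W|^2 .$$

This proves the algorithmic claim. Taking $\Theta$ optimal and $\eta\to0$ gives the bound on $\mathcal L_{\rm opt}$. ∎

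### B. Truncated Energies

Put $\rho_\ell(d)^2=\ell^2(1-e^{-d^2/\ell^2})$, so that

$$\tfrac12\min(d,\ell)^2\le\rho_\ell(d)^2\le\min(d,\ell)^2.$$

Define $|T|_\ell$ as $|T|$ with $\rho_\ell(d_{xy})$ in place of $d_{xy}$.

The Gaussian kernel is positive semidefinite, so there are real functions $f_s$ of the labels with $\sum_s(f_s(x)-f_s(y))^2=\rho_\ell(d_{xy})^2$. Set

$$(\nabla_sT)_{xy}=(f_s(x)-f_s(y))T_{xy},\qquad\|S\nabla T\|^2=\sum_s\|S\nabla_sT\|^2.$$

Then $|T|_\ell=\|\nabla T\|$. For the untruncated energy, take the $f_s$ to be the label coordinates. Each $\nabla_s$ obeys the Leibniz rule, so

$$|ST|_\ell\le\|S\|_{\rm op}|T|_\ell+|S|_\ell\|T\|_{\rm op}.\tag{4}$$

If $A$ is symmetric with eigenpairs $(\lambda_i,u_i)$, then

$$|\varphi(A)|_\ell^2=\sum_{i,j}m_{ij}|\varphi(\lambda_i)-\varphi(\lambda_j)|^2,\qquad m_{ij}=\sum_s(u_i^T\mathrm{diag}(f_s)u_j)^2.\tag{5}$$

For $0\preceq A\preceq1$, let $w(\lambda)=\lambda-\lambda^2$ and

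$$\mathcal D(A)=|w(A)|_\ell^2+\|w(A)^{1/2}\nabla A\|^2 .$$

This quantity vanishes on projections. If $\varphi:[0,1]\to\mathbf C$ is $\Lambda$-Lipschitz and $\varphi(0)=\varphi(1)$, then

$$|\varphi(A)|_\ell^2\le8\Lambda^2\mathcal D(A).\tag{6}$$

To see this, put $u=|\lambda_i-\lambda_j|$. After symmetrising in $i,j$, the coefficient of $m_{ij}$ in $\mathcal D(A)$ is

$$u^2\big[\tfrac34(1-\lambda_i-\lambda_j)^2+\tfrac14(1-u^2)\big]\ge\tfrac14u^2(1-u).$$

Its coefficient in (5) is at most $\Lambda^2\min(u,1-u)^2\le2\Lambda^2u^2(1-u)$.

Let $T_{>s}$ keep the entries of $T$ with $d_{xy}>s$, and let $\theta_T(s)=\|T_{>s}\|^2$. Thus $|T|^2=\int_0^\infty2s\,\theta_T(s)\,ds$. We say that $T$ has *reach* at most $s$ if $\theta_T(s)=0$. For a projection $Q$, put

$$\nu(Q)=\min_D\|Q-D\|^2=\sum_x\min(Q_{xx},1-Q_{xx}),$$

where $D$ ranges over diagonal projections.

### C. Bases in a Cluster

We use the following result of [Cohen et al., 2016, Section 4]. If $\|B\|_{\rm op}\le1$ and $\|B\|^2\le k$, with $k\ge1$, one can compute in polynomial time a diagonal $\Sigma\succeq0$ with $O(k)$ non-zero entries such that $\|B^T(\Sigma^2-1)B\|_{\rm op}\le1/8$.

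**Lemma 2.** *Let $Q$ be a real projection on sites whose labels have diameter at most $L$, and let $\tau\ge3$. There is a random isometry $W$ with $WW^T=Q$, whose columns are labelled from the same set, such that*

$$\mathbb E|W|^2\lesssim|Q|^2\log\tau+L^2\nu(Q)/\tau,\qquad\theta_W(0)\lesssim\nu(Q).$$

*Proof.* Write $\nu=\nu(Q)$ and $\Pi=1-Q$. Let $D$ project on the sites with $Q_{xx}\ge1/2$, so that $\|D\Pi\|^2\le\nu$. We first construct all but $O(\nu)$ columns.

There is a diagonal $\Sigma\succeq0$, supported on $O(\nu)$ sites of $D$, with

$$\|\Pi(\Sigma^2-D)\Pi\|_{\rm op}\le\tfrac14,\qquad|\Sigma\Pi|^2\le\tfrac54|Q|^2 .\tag{7}$$

If $\nu\le1/4$, take $\Sigma=0$. Otherwise apply the cited result with $k=4\nu$ to $B=[D\Pi,\ u]/\sqrt2$. Here $u$ is the unit vector on the sites of $D$ with $u_x^2\propto\sum_y\Pi_{xy}^2d_{xy}^2$, or zero if all these sums vanish. Note that (7) implies $\|\Sigma\Pi\|_{\rm op}\le2$.

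Let $J$ be the coordinate inclusion of the sites of $D$ outside the support of $\Sigma$, and put $Z=Q(1-\Sigma\Pi)J$. Let $v$ be supported on those sites and put $\pi=\Pi v$. Since $\Sigma v=0$ and $0\preceq\Pi\Sigma\Pi\preceq2$,

$$\begin{aligned}\|Zv\|^2&=\|Qv\|^2+\|\Sigma\pi\|^2-\|\Pi\Sigma\pi\|^2+2\pi^T\Sigma\pi\\&\ge\|Qv\|^2+\|D\pi\|^2-\tfrac14\|v\|^2\ \ge\ \tfrac14\|v\|^2 .\end{aligned}$$

The last step uses $v=DQv+D\pi$. We also have $\|Z\|_{\rm op}\le3$, $|Z|\lesssim|Q|$ and $\|Z-J\|\le3\sqrt\nu$.

By (4) and (5), the isometry $W_1=Z(Z^TZ)^{-1/2}$ satisfies $|W_1|\lesssim|Q|$. Moreover $\theta_{W_1}(0)\le\|W_1-J\|^2\lesssim\nu$. The remaining projection $Q-W_1W_1^T$ has energy $O(|Q|^2)$ and rank $p\le\mathrm{Tr}(Q-D)+O(\nu)\lesssim\nu$.

We extract its columns one at a time. Let $S$ be the current projection, of rank $k$. Choose a site $x$ with probability $S_{xx}/k$. Output $v=Se_x/\sqrt{S_{xx}}$ with label $\xi_x$, and replace $S$ by $S-vv^T$.

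For $X=X_r-(\xi_x)_r$ we have $Xv=[X_r,S]e_x/\sqrt{S_{xx}}$. The expected energy of the new column is therefore $|S|^2/k$. The quantity $\frac12\|[X_r,S]\|^2=\mathrm{Tr}(SX^2)-\mathrm{Tr}(SXSX)$ changes by

$$2\|SXv\|^2-\|Xv\|^2-(v^TXv)^2 .$$

The first two terms cancel in expectation, because $2\|S[X_r,S]\|^2=\|[X_r,S]\|^2$. Hence the expected energy of $S$ never increases.

Each column also has energy at most $L^2$. Use this bound for $k\le p/\tau$, and the bound $O(|Q|^2/k)$ for $p/\tau<k\le p$. Summing gives the first claim. These $p$ columns add at most $p$ to $\theta_W(0)$. ∎

### D. Random Thresholding

The next lemma is where real symmetry is essential. It is analogous to the star–mesh inequality for resistor networks.

**Lemma 3.** *Let $V$ be a real isometry with labelled rows, and let $F$ be real symmetric. For $z_x$ in the upper half-plane, put*

$$G(z)=V(F+V^T\mathrm{diag}(z)V)^{-1}V^T .$$

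*Let the $g_x$ be independent standard Cauchy variables and let $\eta>0$. Write $G_\eta=G(g+i\eta)$ and $G^0_\eta=V(F+i(1+\eta))^{-1}V^T$. Then*

$$\mathbb EG_\eta=G^0_\eta,\qquad\mathbb E|\eta G_\eta|_\ell^2\le|(1+\eta)G^0_\eta|_\ell^2 .$$

*Proof.* Put $\gamma_x=\mathrm{Im}\,z_x$, $\rho_{xy}=\rho_\ell(d_{xy})$ and

$$e(z)=\sum_{x,y}\gamma_x\gamma_y|G_{xy}|^2\rho_{xy}^2.$$

We vary one coordinate $z_0$. If the corresponding row of $V$ vanishes, neither $G$ nor $e$ depends on it. Otherwise the rank-one inversion formula and the symmetry $G=G^T$ give, for $x,y\ne0$,

$$G_{00}=\frac1{z_0+\zeta},\qquad G_{x0}=G_{0x}=\frac{u_x}{z_0+\zeta},\qquad G_{xy}=c_{xy}+\frac{u_xu_y}{z_0+\zeta},$$

where $\zeta$, $u_x$ and $c_{xy}$ do not depend on $z_0$.

Put $p_x=\gamma_x|u_x|^2$ for $x\neq0$. The resolvent identity $-\mathrm{Im}\,G_{00}=\sum_x\gamma_x|G_{x0}|^2$ gives $\mathrm{Im}\,\zeta=\sum_{x\ne0}p_x$. With $\alpha=\sum_{x\ne0}p_x\rho_{x0}^2$, expanding squares gives

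$$\sum_{x,y\ne0}p_xp_y\rho_{xy}^2=2\alpha\,\mathrm{Im}\,\zeta-c_2,\qquad c_2=2\sum_s\Big(\sum_{x\ne0}p_x(f_s(x)-f_s(0))\Big)^2\ge0 .$$

Row $0$ and column $0$ contribute $2\alpha\,\mathrm{Im}\,z_0/|z_0+\zeta|^2$ to $e$. Since $\mathrm{Im}(z_0+\zeta)/|z_0+\zeta|^2=-\mathrm{Im}\,(z_0+\zeta)^{-1}$, we obtain

$$e=c_0+\mathrm{Re}\frac{c_1}{z_0+\zeta}-\frac{c_2}{|z_0+\zeta|^2},$$

with $c_0,c_1$ independent of $z_0$.

By residues, $\mathbb E(g_0+i\eta+\zeta)^{-1}=(i+i\eta+\zeta)^{-1}$. So the mean of $G$ over $g_0$ equals its value at $z_0=i(1+\eta)$. By Jensen's inequality, the mean of $e$ is at most its value there. Repeat for every site. ∎

**Lemma 4.** *Let $0\preceq A\preceq1$ be real symmetric, on sites whose labels have diameter at most $L$. Let $0<\varepsilon\le1/4$ and $\tau\ge3$. There is a random real projection $Q$ such that*

$$(Q-A)^2\preceq\frac2\varepsilon w(A),\qquad Q(1-A)Q\preceq2\varepsilon Q,\tag{8}$$

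$$\mathbb E|Q-A|_\ell^2\lesssim\frac{\log^4\tau}{\varepsilon^2}\,\mathcal D(A)+\frac{L^2\,\mathrm{Tr}\,w(A)}{\varepsilon\tau}.\tag{9}$$

*Proof.* Let $I=(1-2\varepsilon,1-\varepsilon)$. Let $\chi:I\to\mathbf R$ be the increasing bijection with

$$\chi'=\Lambda(1+|\chi|+\chi^2/\tau),\qquad\Lambda=\frac1\varepsilon\int_{\mathbf R}\frac{ds}{1+|s|+s^2/\tau}\asymp\frac{\log\tau}\varepsilon .$$

For $1\le\gamma\le2\tau$, put $\varphi_\gamma=\gamma/(\chi+i\gamma)$ on $I$, and $\varphi_\gamma=0$ elsewhere. Put $\psi=\frac12+\frac1\pi\arctan\frac{\chi}{\tau+1}$ on $I$, with $\psi=0$ below $I$ and $\psi=1$ above it. All these functions are $4\Lambda$-Lipschitz. By (6),

$$|\varphi_\gamma(A)|_\ell^2+|\psi(A)-A|_\ell^2\lesssim\Lambda^2\mathcal D(A).\tag{10}$$

Let the columns of $V$ be orthonormal eigenvectors for the eigenvalues $\lambda_i\in I$ of $A$. Their number $p$ is at most $2\,\mathrm{Tr}\,w(A)/\varepsilon$. Set

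$$F=\mathrm{diag}(\chi(\lambda_i)),\qquad H=F+V^T\mathrm{diag}(g)V,\qquad Q=\mathbf 1_{A\ge1-\varepsilon}+V\mathbf 1_{H>0}V^T .$$

The inequalities (8) hold separately on the spectral subspaces of $A$ below, inside and above $I$.

Almost surely $H$ is invertible, and then

$$V\mathbf 1_{H>0}V^T=\tfrac12VV^T+\frac1\pi\int_0^\infty\mathrm{Re}\,G_\eta\,d\eta .$$

We have $\|G_\eta\|^2=-\eta^{-1}\mathrm{Im}\,\mathrm{Tr}\,G_\eta$. By Lemma 3, its mean is $\frac{1+\eta}\eta\|G^0_\eta\|^2$. Hence

$$\mathbb E\|G_\eta\|^2\le p/\eta,\qquad\mathbb E\|G_\eta-G^0_\eta\|^2\le p/\eta^3 .$$

We split the integral into three parts.

On $(0,1/\tau)$ it equals $V\arctan((\tau H)^{-1})V^T$. Its squared norm is $\lesssim\mathrm{Tr}(1+\tau^2H^2)^{-1}=\tau^{-2}\|G_{1/\tau}\|^2$, which has mean at most $p/\tau$.

On $(\tau,\infty)$, replace $G_\eta$ by $G^0_\eta$. By Minkowski's inequality, the mean squared error is at most $4p/\tau$. The resulting integral, together with the terms of $Q$ outside the integral, gives $\psi(A)$.

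On $(1/\tau,\tau)$, Lemma 3 gives $\mathbb E|G_\eta|_\ell^2\le\eta^{-2}|\varphi_{1+\eta}(A)|_\ell^2$. By (10) and Minkowski's inequality, this part has mean energy $\lesssim\Lambda^2\mathcal D(A)\log^2\tau$.

Bound the first two errors using $|\cdot|_\ell\le L\|\cdot\|$, and bound $\psi(A)-A$ using (10). This proves (9). ∎

### E. One Scale

For every $L>0$, the original label set has an efficiently sampleable random partition into clusters of diameter at most $L$ that separates $x$ and $y$ with probability at most $\beta d_{xy}/L$. Here

$$1\le\beta\lesssim\min\{R,\log2N\}.$$

A randomly shifted grid of side $L/\sqrt R$ gives $\beta=R$. The logarithmic bound holds in every $N$-point metric space [Bartal, 1996]. If the whole label set has diameter at most $L$, we use a single cluster. New sites will always reuse old labels, so $\beta$ never changes.

Fix $\Delta=C_0\beta^4$, where $C_0\ge64$ is a sufficiently large absolute constant. Put $\Gamma=\log\Delta$.

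**Lemma 5.** *Let $P$ be a real projection, $L>0$ and $\ell=\Delta L$. Put*

$$a=|P|_L^2,\qquad b=L^2\nu(P),\qquad t=|P_{>8L/\Delta}|_\ell^2 .$$

*There is a random isometry $T$ of reach at most $L$ such that $P'=TPT^T$ satisfies*

$$\mathbb E|P'|_\ell^2\le\tfrac12a+C(\Gamma^6t+\Delta^{-7}b),\qquad\mathbb E\,\ell^2\nu(P')\le\tfrac12(b+\Delta^6a),\tag{11}$$

$$\mathbb E|T|^2\le C\Gamma(a+\Gamma^6t+\Delta^{-7}b),\qquad L^2\theta_T(0)\le\Delta b.\tag{12}$$

*The absolute constant $C$ does not depend on $C_0$. If the labels have diameter at most $L$, then $P'$ is diagonal.*

*Proof.* Throughout, $\nabla$ refers to the scale $\ell$.

*Construction.* Draw a partition at scale $L$. Let $A$ be the block-diagonal part of $P$, and put $Y=P-A$. Take $\tau=\Delta^8$, and let $\varepsilon\le1/4$ be chosen below. In each cluster apply Lemma 4 and then Lemma 2. This gives block-diagonal matrices $Q$ and $W$ with $WW^T=Q$. Define

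$$T=\begin{pmatrix}W^T\\1-Q\end{pmatrix},\qquad K=P-Q.$$

Then $T$ is an isometry of reach at most $L$, and

$$P'=\begin{pmatrix}1&0\\0&0\end{pmatrix}+TKT^T.\tag{13}$$

With a single cluster, $Q=A=P$ by (8), so $P'$ is diagonal.

*The deleted entries.* Since $P^2=P$, the matrix $w(A)$ is the block-diagonal part of $Y^2$. Thus $\mathrm{Tr}\,w(A)=\|Y\|^2\le\nu(P)$. Also $\|Y\|_{\rm op}\le1$, so $|w(A)|_\ell\le2|Y|_\ell$. It follows that $\mathcal D(A)\le4z$, where

$$z=|Y|_\ell^2+\|Y\nabla A\|^2+\|w(A)^{1/2}\nabla A\|^2 .$$

We claim that

$$\mathbb Ez\lesssim t+\beta\Delta^{-1/2}a.\tag{14}$$

Draw an independent partition at scale $h=L/\sqrt\Delta\ge8L/\Delta$. Let $A'$ be the corresponding block-diagonal part of $P$. Treating entries with $d_{xy}\le8L/\Delta$ separately from the others gives

$$\mathbb E|Y|_\ell^2+\mathbb E|P-A'|_\ell^2\lesssim t+\beta\Delta^{-1/2}a.\tag{15}$$

Let $\sigma$ be a diagonal matrix that assigns an independent random sign to each cluster of the first partition. Since $\mathbb E_\sigma\,\sigma P\sigma=A$, we have $\mathbb E_\sigma(P-\sigma P\sigma)^2=Y^2+w(A)$. The last two terms of $z$ therefore sum to $\mathbb E_\sigma\|[\sigma,P]\nabla A\|^2$. By (15), it suffices to bound this with $A'$ in place of $A$.

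Let $v$ be column $y$ of $\nabla_sA'$. It is supported within distance $h$ of $y$, and

$$[\sigma,P]v=(\sigma-\sigma_y)Pv-P(\sigma-\sigma_y)v .$$

At sites within $2h$ of $y$, we have $\mathbb E(\sigma_x-\sigma_y)^2\le4\beta h/L$. At all other sites, $Pv$ agrees with $P_{>h}v$. Summing over $s$ and $y$,

$$\mathbb E\|[\sigma,P]\nabla A'\|^2\lesssim\beta\Delta^{-1/2}a+\mathbb E\|P_{>h}\nabla A'\|^2 .$$

In a block of $A'$, subtract from each $f_s$ its value at one site. Then $\sum_sf_s^2\le h^2$ on that block, so the row of matrices $(\nabla_1A',\nabla_2A',\dots)$ has operator norm at most $2h$. The last term above is thus at most $4h^2\theta_P(h)\le8t$. This proves (14).

*Energy.* Block-diagonal matrices satisfy $|\cdot|^2\le2|\cdot|_\ell^2$, and $|A|^2\le2a$. By (8), $\|K\|^2\lesssim\|Y\|^2/\varepsilon$, so $\nu(Q)\lesssim\nu(P)/\varepsilon$. Put

$$u=\varepsilon^{-2}\Gamma^4\,\mathbb Ez+b/(\varepsilon\tau).$$

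Summing Lemmas 4 and 2 over the clusters gives

$$\mathbb E|Q-A|_\ell^2\lesssim u,\qquad\mathbb E|T|^2=\mathbb E(|W|^2+|Q|^2)\lesssim\Gamma(a+u).\tag{16}$$

Apply the Leibniz rule to (13) and to $W=QW$. This gives

$$|P'|_\ell^2\lesssim|K|_\ell^2+\|K\nabla Q\|^2+\|KQ\nabla W\|^2 .$$

We have $K=Y+(A-Q)$ and

$$K\nabla Q=K\nabla(Q-A)+Y\nabla A+(A-Q)\nabla A.$$

By (8) and (16), the first two terms have mean $O(u)$.

For the third term, note that each column $v$ of $\nabla_sW$ lies in one cluster. Therefore

$$\|KQv\|^2=v^TQ(1-P)Qv=v^TQ(1-A)Qv\le2\varepsilon\|v\|^2 .$$

We conclude that, for an absolute constant $C_1\ge1$,

$$\mathbb E|P'|_\ell^2\le C_1\big(u+\varepsilon\Gamma(a+u)\big).$$

Choose $\varepsilon=1/(4C_1\Gamma)$. Since $\beta\le\Delta^{1/4}$, (14) gives

$$u\lesssim\Gamma^6t+\Gamma^6\Delta^{-1/4}a+\Delta^{-7}b.$$

For large $C_0$, the first inequalities in (11) and (12) follow.

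*Distance from the diagonal.* By Cauchy–Schwarz,

$$L^2\,\mathbb E\|Y\|^2\le\beta L\sum_{x\ne y}P_{xy}^2\min(d_{xy},L)\le\beta\sqrt{2ab}.$$

By (13), $\nu(P')\le\|K\|^2\lesssim\Gamma\|Y\|^2$. For large $C_0$, it follows that

$$\mathbb E\,\ell^2\nu(P')\le\Delta^3\sqrt{ab}\le\tfrac12(b+\Delta^6a).$$

Finally, $L^2\theta_T(0)\lesssim L^2\nu(Q)\lesssim\Gamma b$, which completes (12). ∎

### F. Summation over Scales

We now prove Theorem 2. Put $L_k=\delta\Delta^{k-1}$ and $P_0=P$. Let $m\ge1$ be the first index for which $L_m$ is at least the diameter of the labels. For $k=1,\dots,m$, apply Lemma 5 at scale $L_k$ to obtain $P_k=T_kP_{k-1}T_k^T$.

The final projection $P_m$ is diagonal. Put $T=T_m\cdots T_1$. The columns of $T^T$ selected by $P_m$ form an isometry $W$ with $WW^T=P$ and $|W|\le|T|$. Each step adds $\mathrm{rank}\,Q\le2n$ sites, by (8), so the operation count is as claimed. It remains to bound $\mathbb E|T|^2$.

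Let $a_k,b_k,t_k$ be the means of the quantities $a,b,t$ at step $k$. Put $\Omega=|P|^2+n\delta^2$, so that $a_1+b_1\le\Omega$.

The product $T_{k-1}\cdots T_1$ has reach at most $2L_{k-1}$. For $s\ge8L_{k-1}$, the entries of $P$ at distance at most $s/2$ therefore affect only entries of $P_{k-1}$ at distance at most $s$. Hence $\theta_{P_{k-1}}(s)\le\theta_P(s/2)$ for such $s$, and

$$t_k\le\int_0^{L_{k+1}}2s\,\theta_P\big(\tfrac12\max(s,8L_{k-1})\big)\,ds\lesssim\int_{L_{k-1}}^{L_{k+1}}s\,\theta_P(s/2)\,ds .$$

These intervals cover almost every point at most twice, so $\sum_kt_k\lesssim|P|^2$. Summing (11) gives

$$\sum b_k\le2b_1+\Delta^6\sum a_k,\qquad\sum a_k\le2a_1+2C\Gamma^6\sum t_k+2C\Delta^{-7}\sum b_k .$$

For $\Delta\ge4C$, this yields $\sum a_k\lesssim\Gamma^6\Omega$ and $\sum b_k\lesssim\Delta^6\Gamma^6\Omega$. By (12),

$$\sum_k\mathbb E|T_k|^2\lesssim\Gamma^7\Omega,\qquad\sum_kL_k^2\,\mathbb E\,\theta_{T_k}(0)\lesssim\Delta^7\Gamma^6\Omega.\tag{17}$$

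To pass to the product, put $S_k=T_m\cdots T_k$. The same argument about reach gives $\theta_T(s)\le\theta_{S_k}(s/2)$ for $4L_{k-1}\le s\le4L_k$. For $k=1$ this holds on all of $[0,4L_1]$. Since $\theta_T$ vanishes beyond $2L_m$, integration gives

$$|T|^2\lesssim\sum_k|S_k|_{L_k}^2 .$$

By (4), with all indices restricted to $j\le m$,

$$|S_k|_{L_k}\le\sum_{j\ge k}|T_j|_{L_k}\le\sum_{j=k}^{k+3}|T_j|+\sum_{j\ge k+4}\Delta^{k-j}L_j\,\theta_{T_j}(0)^{1/2}.$$

Young's convolution inequality and (17) now give

$$\mathbb E|T|^2\lesssim\sum_j\mathbb E|T_j|^2+\Delta^{-8}\sum_jL_j^2\,\mathbb E\,\theta_{T_j}(0)\lesssim\Gamma^7\Omega .$$

Since $\Gamma\lesssim\log(2+\min\{R,\log N\})$, Theorem 2 follows, and with it Theorem 1. ∎

## VI. Complex ICA and the Limits of the Relaxation

For complex signals, (1) and (2) are defined with Hermitian $M_r$ and $\Theta$, and unitary $U$. Theorem 1 does not extend to this setting. The example uses the matrices of [Voiculescu, 1983], and applies the winding-number idea of [Exel and Loring, 1989] to their powers.

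**Proposition 1.** *For all large $n$, there are four Hermitian $n\times n$ matrices with $\mathcal L_{\rm sdp}\lesssim1$ and $\mathcal L_{\rm opt}\gtrsim\log n$.*

*Proof.* Let $Ae_x=e^{2\pi ix/n}e_x$ and $Be_x=e_{x+1}$, with indices modulo $n$. Take the Hermitian real and imaginary parts of $A$ and $B$.

A normalised tent function $v$ of width $\sqrt n$, centred at $0$, satisfies $\|(A-1)v\|^2+\|(B-1)v\|^2\lesssim1/n$. The $n^2$ vectors $v_{pq}=A^pB^qv$ satisfy $\frac1n\sum v_{pq}v_{pq}^*=1$, and each has the same total variance $O(1/n)$ for the four matrices. Hence $\Theta=\frac1n\sum(v_{pq}v_{pq}^*)^{\otimes3}$ is feasible with value $O(1)$.

Given $U$, take the diagonal parts of $A$ and $B$ in that basis and replace them by nearest diagonal unitaries $A',B'$. This at most doubles the distances to $A$ and $B$. We can thus write $A=A'e^{iH}$ and $B=B'e^{iK}$, with $H,K$ Hermitian and $\|H\|^2+\|K\|^2\lesssim\mathcal L(U)$.

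Put $A_t=A'e^{itH}$ and $B_t=B'e^{itK}$. For $k=j^2\le n/2$, consider

$$Z_t=A_t^jB_t^jA_t^{-j}B_t^{-j}.$$

This analytic path of unitaries has determinant $1$, and joins $1$ to $e^{2\pi ik/n}1$. By Rellich's theorem it has analytic orthonormal eigenvectors and eigenphases $\vartheta_p(t)$, with $\vartheta_p(0)=0$ and $\sum_p\vartheta_p=0$. Thus $\vartheta_p(1)=2\pi(k/n+m_p)$ for integers $m_p$ with sum $-k$.

Some set of at most $k$ indices has $\sum m_p\le-k$. Its final phases sum to at most $-\pi k$. Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values. The derivative of this sum of phases has modulus at most

$$\|\dot Z_t\|_{(k)}\le2j(\|H\|_{(k)}+\|K\|_{(k)}).$$

Therefore $\|H\|_{(k)}+\|K\|_{(k)}\gtrsim\sqrt k$ for squares $k\le n/2$, and by monotonicity for all $k\le n/2$. Hardy's inequality, $\sum_k(\|H\|_{(k)}/k)^2\le4\|H\|^2$, now gives $\mathcal L(U)\gtrsim\log n$. ∎

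## VII. Conclusions

For real symmetric matrices, one semidefinite program determines the global minimum of the joint diagonalisation objective within a factor $O(\log^7(2+\min\{R,\log n\}))$. Its solution can be rounded with the same guarantee, in expectation and up to an arbitrarily small additive error. For four complex Hermitian matrices, the same program can lose a factor $\Omega(\log n)$. The result is a worst-case guarantee: the constants and the exponent 7 have not been optimised, and the program is much larger than the spectral relaxation. The exact order of the gap in the real case is not determined here.
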